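# When Is Privacy Free in Distributed Sparse PCA? The Exact Minimax Constant for a Fixed Number of Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the asymptotic minimax risk, including its leading constant, of sparse principal subspace estimation by data providers who require $(\epsilon_i,\delta)$-differential privacy against an untrusted server. We study the Gaussian spiked model in dimension $d$, with $k=O(\log d)$ equal spikes supported on $s\gg k$ coordinates. The number $N$ of providers is fixed, $\delta$ is small but positive, and each budget $n_i\epsilon_i^2$ is polynomially larger than $s$. The constant is an explicit function of the rank, the sample sizes $n_i$, the budgets and the number of rounds. For identical providers with $n$ records in total and $k=o(\log d)$, privacy is asymptotically free if and only if $n\epsilon^2\ge s^{1/N}d^{1-1/N-o(1)}$. For identical providers and $k\ge 4N(N+1)\log(d/s)$, it is free throughout our regime. With unequal budgets, the cost of allowing only $T$ rounds can be a factor $N^{1/(T+1)}+O(1)$.

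## 1 Introduction

Sparse principal component analysis (PCA) estimates a $k$-dimensional leading eigenspace that involves only $s$ of $d$ variables. With $n$ pooled records, the optimal squared error has order $s(k+\log(d/s))/n$ [5, 17]. In medical and genetic studies, however, the records are often divided among a few institutions, each of which must protect its own patients.

Ge, Wang, Wang and Liu [10] proposed a framework for this situation. Providers of different sizes choose their own noise levels and answer an untrusted server for $T$ rounds. Their main conclusion is *privacy for free*: in high dimension, the error caused by privacy can be dominated by the statistical error. As observed in [12], this analysis rests on records of bounded Euclidean norm, whereas in the standard spiked model the norm is about $\sqrt d$. We ask how much of the conclusion can be recovered in that model by any protocol.

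Rates of convergence cannot answer this question. When $N$ is fixed, one provider already holds a constant fraction of the data, so the whole value of collaborating lies in the leading constant. We compute that constant. It shows that free privacy begins at a polynomial sample size, whose exponent depends on $N$ and on the rank.

**Related works.** One line of work treats private PCA without sparsity or with a single curator. Li, Cai, Xia and Zhang [13] obtain the rate of dense federated PCA up to logarithms and show that the providers' rates combine through a harmonic mean. Kumar, Pandey, Sarkar and Tian [12] give $\mathrm{poly}(s,\log d)$ sample bounds for a single curator when the covariance and its leading eigenvector are sparse.

A second line gives lower bounds for distributed sparse mean estimation, under communication limits [2], local privacy [8] and an untrusted server [18]. These bounds hold up to constant factors and concern signals at or below one provider's noise level. For fixed $N$, the bound stated in [18] is $O(s/n)$, which is smaller than the non-private risk. Our problem is decided by signals about $\sqrt{\log d}$ times larger, whose likelihood ratios are polynomial in $d$.

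The closest work at this signal strength is by Amiraz, Krauthgamer and Nadler [1]. They recover the support of a sparse normal mean with sublinear communication by having machines report their largest coordinates. They leave matching lower bounds and unequal machines open. Our algorithm combines their idea with sequential screening [11], private top-$K$ selection [9], a private PCA pilot [6], the reduction of sparse PCA to regression [5], and block James–Stein shrinkage [4]. Our lower bound uses the product structure of protocols, as in [2]. It also uses the principle that a private mechanism reveals $O(n\epsilon^2)$ nats about independent records [14, 16]. The non-private constant $2\log(d/s)$ for sparse vectors goes back to [7].

**Our Contributions.** Under Assumption 2.2 below, we prove the following.

(i) We give a lower bound, with an explicit constant, for all $T$-round private protocols.

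(ii) We give a protocol that attains this constant for every $T$. Its pilot step takes exponential time, and its other steps take polynomial time.

(iii) We deduce exact conditions for free privacy, and we quantify the effects of rank and interaction.

## 2 Collaborative PCA with an Untrusted Server

Provider $i\in[N]$ holds a set $S_i$ of $n_i$ records, and $n=\sum_i n_i$. In each of $T$ rounds the server broadcasts a message and all providers reply. A reply may depend on the provider's records, its independent private coins, the earlier rounds and the current broadcast. The transcript $Z$ consists of all messages and the server's coins. The output $\widehat Q\in\mathbb R^{d\times k}$ is a function of $Z$ and has orthonormal columns.

**Definition 2.1 (Private Protocol).** A protocol is *private* if, for every $i$, every two inputs that differ in one record of $S_i$, and every event $E$, the corresponding transcripts satisfy
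$$\Pr(Z\in E)\le e^{\epsilon_i}\Pr(Z'\in E)+\delta .$$

Let $\mathcal Q$ be the set of $d\times k$ matrices with orthonormal columns and at most $s$ nonzero rows.

**Assumption 2.2.** The records are i.i.d. $N(0,\Sigma)$, where $\Sigma=I+\lambda Q^*Q^{*\top}$ and $Q^*\in\mathcal Q$. Only $Q^*$ is unknown. We fix $N$ and $\lambda>0$, and let $d\to\infty$ so that:

1. $\log s/\log d\to\alpha\in[0,1)$, $\;k/\log d\to\kappa\in[0,\infty)$, and $k/s\to0$.
2. $n_i/n\to w_i>0$ and $n\le d^{O(1)}$.
3. $\epsilon_i\in(0,1]$ and $\log(n_i\epsilon_i^2)/\log d\to\beta_i>\alpha$.
4. $\delta\le\min_i\epsilon_i^2/(n+d)$ and $\log(1/\delta)\le d^{o(1)}$.

We use the subspace distance $\mathcal D[\widehat Q,Q^*]=\|(I-\widehat Q\widehat Q^\top)Q^*\|_{\mathrm F}$. The quantity to be determined is
$$R_T=\inf_{\text{private, }T\text{ rounds}}\ \sup_{Q^*\in\mathcal Q}\ \mathbb E\,\mathcal D[\widehat Q,Q^*]^2 .$$
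Throughout, we write
$$L=\log d,\qquad \varphi^2=\frac{1+\lambda}{\lambda^2}\,\frac Ln,\qquad w(A)=\sum_{i\in A}w_i,\qquad \psi(x)=\frac{x-\kappa\log(1+x/\kappa)}2,$$
with $\psi(x)=x/2$ when $\kappa=0$. The function $\psi$ is increasing and convex, and $\psi(0)=0$. For fixed $x>0$,
$$\Pr\big(\chi_k^2\ge(\kappa+x)L\big)=d^{-\psi(x)+o(1)}.\tag{2.1}$$
The upper estimate is Chernoff's bound. The lower estimate follows by integrating the density over a unit interval and applying Stirling's formula.

## 3 Private Sequential Screening Algorithm

Provider $i$ can publish almost $n_i\epsilon_i^2$ rows of a power-iteration step with negligible noise. It chooses the rows that look most significant when its own evidence is pooled with what others have already published.

Fix $0<\eta<\min(\beta_1,\dots,\beta_N,1)-\alpha$, and put
$$b_i=\min(\beta_i,1)-\eta,\quad K_i=\lceil d^{b_i}\rceil,\quad m_i=n_i-\lceil n_i/L\rceil,$$
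$$\Delta_i=\frac{2L^2}{\lambda\varphi m_i},\qquad \epsilon_i'=\frac{\epsilon_i}{3\sqrt{NK_i\log(1/\delta)}}.$$
Given vectors $y_l\in\mathbb R^k$ for $l\in A$, their *pooled norm* is
$$\rho(A)=\Big\|\sum_{l\in A}w_ly_l\Big\|\Big/\sqrt{w(A)}.$$
Let $\mathcal N\subset\mathcal Q$ be a $(1/d)$-net in Frobenius norm with $\log|\mathcal N|=O(skL)$.

**Algorithm 1 (Private Sequential Screening).**

1. *Pilot.* Provider $i$ sets aside $\lceil n_i/L\rceil$ records. It draws $Q_i\in\mathcal N$ by the $\epsilon_i$-private exponential mechanism, scoring $Q$ by the average of $\min(\|Q^\top x\|^2,L^2)$ over these records. Let $W_i=Q_iO_i$, where the orthogonal matrix $O_i$ minimizes $\|Q_iO_i-Q_1\|_{\mathrm F}$.

2. *Local statistic.* From its other $m_i$ records, provider $i$ forms
$$Y_i=\frac1{\lambda\varphi}\Big(\frac1{m_i}\sum_x \mathrm{clip}(x)\,\mathrm{proj}(W_i^\top x)^\top-W_i\Big).$$
Here clip truncates each coordinate to $[-L,L]$, and proj projects onto the Euclidean ball of radius $L$.

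3. *Screening.* In each of $\min(T,N)$ rounds, provider $i$ does the following.
   - It scores row $j$ by $\max_A\rho(A\cup\{i\})$. The maximum is over sets $A$, possibly empty, of other providers that published row $j$ in earlier rounds. The pooled norm uses its own row $Y_{i,j}$ and their first published values.
   - It selects $K_i$ rows one at a time, without replacement, each by the $\epsilon_i'$-private exponential mechanism.
   - It publishes these rows of $Y_i$, adding independent $N(0,(\Delta_i/\epsilon_i')^2I_k)$ noise to each.

4. *Output.* Let $B_j$ be the set of providers that published row $j$. Let $\bar Y_j$ be the $w$-weighted average of their first published values, and let $\rho_j=\sqrt{w(B_j)}\,\|\bar Y_j\|$. If $B_j\ne\emptyset$ and $\rho_j^2>\kappa+\psi^{-1}(1-\alpha+\eta)$, the server *keeps* the row and sets $\widehat\Theta_j=(1-\kappa/\rho_j^2)\bar Y_j$. Otherwise $\widehat\Theta_j=0$. It outputs an orthonormal basis of a $k$-dimensional space containing the columns of $\widehat\Theta$.

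The pilot needs no extra round. In round one, provider $i$ uses $Q_i$ in place of $W_i$ and includes $Q_i$ in its message. The first-round scores are rotation invariant, and the published rows can be multiplied by $O_i$ afterwards.

## 4 Analysis of the Accuracy-Privacy Tradeoff

**Theorem 4.1 (Privacy of Algorithm 1).** For $\epsilon_i\le1$ and $0<\delta\le 1/e$, Algorithm 1 is private in the sense of Definition 2.1.

*Proof.* See Appendix A. □

The risk is governed by the set of providers that can contribute to a row of squared norm $\tau\varphi^2$.

**Definition 4.2.** For $\tau>0$, let $A_0(\tau)=\emptyset$ and
$$A_t(\tau)=\big\{i:\ \psi\big(\tau\, w(A_{t-1}(\tau)\cup\{i\})\big)\ge1-\beta_i\big\}.$$
Define $c_T=\sup_{\tau>0}c_T(\tau)$, where
$$c_T(\tau)=\begin{cases}\tau,&\text{if }\psi\big(\tau\,w(A_T(\tau))\big)<1-\alpha,\\[1mm] \dfrac{\kappa\tau}{\kappa+\tau\,w(A_T(\tau))},&\text{otherwise.}\end{cases}$$

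The sets $A_t(\tau)$ increase with $t$ and with $\tau$, and they are constant for $t\ge N$. Informally, the data of a group $A$ narrow the location of the row to $d^{1-\psi(\tau w(A))}$ candidates. A provider joins once its own data can shorten the public list enough to fit its budget $d^{\beta_i}$. The two cases of $c_T(\tau)$ are the costs of missing the row and of estimating it.

**Theorem 4.3 (Exact minimax risk).** Let Assumption 2.2 hold. For every fixed $T\ge1$,
$$R_T=\big(c_T+o(1)\big)\,\frac{1+\lambda}{\lambda^2}\,\frac{s\log d}{n}.$$
If $T\ge N$ varies with $d$, the formula holds with $c_N$. For the pooled data without privacy, it holds with $c_{\mathrm{pool}}=\max\{\kappa,\psi^{-1}(1-\alpha)\}$.

*Proof.* Appendix B proves the upper bound and Appendix C the lower bound. □

We say that privacy is *free* if $c_T=c_{\mathrm{pool}}$. Both corollaries below are under Assumption 2.2 and are proved in Appendix D.

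**Corollary 4.4 (Identical providers).** If $w_i=1/N$ and $\beta_i=\beta\le1$ for all $i$, then for every $T$,
$$c_T=\max\{c_{\mathrm{pool}},\ N\psi^{-1}(1-\beta)\}.$$
For $\kappa=0$ this equals $2\max\{1-\alpha,N(1-\beta)\}$. For $\kappa\ge4N(N+1)(1-\alpha)$ it equals $c_{\mathrm{pool}}$.

**Corollary 4.5 (Unequal budgets).** Let $\kappa=0$, $w_i=1/N$ and $\beta_1\ge\dots\ge\beta_N$.

(a) With one round, privacy is free if and only if $\beta_i\ge1-(1-\alpha)/N$ for all $i$.

(b) With $T\ge N$ rounds, it is free if and only if $\beta_i\ge1-i(1-\alpha)/N$ for all $i$.

(c) If $\beta_i=1-(i-\frac12)(1-\alpha)/N$, then $|c_T/c_{\mathrm{pool}}-N^{1/(T+1)}|\le3/2$ for every $T$.

These results have the following interpretation.

- **Privacy for free.** For identical providers and $k=o(\log d)$, the threshold is $n\epsilon^2=s^{1/N}d^{1-1/N}$, up to a factor $d^{o(1)}$. Two providers need about $\sqrt{sd}$ records even when $\epsilon$ is constant. When $\beta<1$, no protocol attains the pooled rate with a constant independent of $N$.
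- **Privacy and rank.** At high rank, the non-private error per row is so large that any row which matters is visible to a single provider. Privacy is then free.
- **Privacy and interaction.** Extra rounds do not improve the constant for identical providers. In the setting of Corollary 4.5, they lower the budget required of the $i$th provider from $s^{1/N}d^{1-1/N}$ to $s^{i/N}d^{1-i/N}$.

## 5 Numerical Illustration

Table 1 evaluates Corollary 4.4. Its entries are limits computed from the formula, not simulations. The price of privacy is not monotone in the rank.

Table 1: The ratio $c_T/c_{\mathrm{pool}}$ for identical providers with $s=d^{0.2}$ and $n\epsilon^2=d^{0.6}$.

| | $\kappa=0$ | $\kappa=1$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|
| $N=2$ | 1 | 1.24 | 1 | 1 |
| $N=4$ | 2 | 2.48 | 1.82 | 1 |
| $N=8$ | 4 | 4.95 | 3.64 | 1.06 |

## 6 Conclusion

Under Assumption 2.2, we have found the exact asymptotic cost of an untrusted server in sparse principal subspace estimation. Growing $N$, budgets below the sparsity, pure differential privacy and upper bounds for non-spiked covariances are not covered.

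## Appendix A Proof of Theorem 4.1

We use two standard facts.

- *Exponential mechanism* [15]. Suppose $M$ candidates have scores of sensitivity $\Delta$. Sampling with probability proportional to $\exp(\epsilon\cdot\mathrm{score}/2\Delta)$ is $\epsilon$-private. With probability at least $1-e^{-y}$, the chosen score is within $2\Delta(\log M+y)/\epsilon$ of the maximum.
- *Concentrated privacy (zCDP)* [3]. An $\epsilon$-private step is $\epsilon^2/2$-zCDP. So is adding $N(0,(\Delta/\epsilon)^2I)$ to a vector of Euclidean sensitivity $\Delta$. These parameters add under adaptive composition, and $r$-zCDP implies $(r+2\sqrt{r\log(1/\delta)},\delta)$-privacy.

A pilot record of provider $i$ affects the transcript only through $Q_i$, which is $\epsilon_i$-private. Given the pilots and earlier messages, any other record changes each row of $Y_i$, and each score, by at most $\Delta_i$. There are at most $NK_i$ selections and $NK_i$ publications. Hence $r\le NK_i\epsilon_i'^2=\epsilon_i^2/(9\log(1/\delta))$, which gives $(\epsilon_i,\delta)$-privacy. □

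## Appendix B Upper Bound in Theorem 4.3

All estimates are uniform in $Q^*$. We write w.o.p. (with overwhelming probability) for probability $1-d^{-\omega(1)}$. Since $\mathcal D^2\le k$ and $n\le d^{O(1)}$, the complements of such events contribute $o(s\varphi^2)$ to the risk. We bound the loss on their intersection.

### B.1 Reduction to rows

We have $\mathbb E\|Q^\top x\|^2=k(1+\lambda)-\lambda\mathcal D[Q,Q^*]^2$. Truncation at $L^2$ changes this by $o(1)$, because $k=O(L)$. Moreover $n_i\epsilon_i\ge n_i\epsilon_i^2$ exceeds $\log|\mathcal N|$ by a power of $d$. Hoeffding's inequality over $\mathcal N$ and the exponential mechanism bound therefore give $\mathcal D[Q_i,Q^*]=o(1)$ w.o.p.

Condition on such pilots. There is an orthonormal basis $U$ of the true subspace with $\|W_i-U\|_{\mathrm F}=o(1)$ for all $i$. W.o.p. no clipping or projection takes effect, so $Y_i$ equals
$$Y_i^\circ=(\widehat\Sigma_i-I)W_i/(\lambda\varphi),$$
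where $\widehat\Sigma_i$ is the second-moment matrix of the $m_i$ records. Its mean is $\Theta^{(i)}=UM_i/\varphi$, where $M_i=U^\top W_i=I+o(1)$ in operator norm.

Put $M=\sum_iw_iM_i$ and $\Theta=UM/\varphi$. The rows satisfy
$$\Theta_j=\sum_iw_i\Theta^{(i)}_j,\qquad\|\Theta_j^{(i)}-\Theta_j\|=o(1)\|\Theta_j\|.$$
Since $I-\widehat Q\widehat Q^\top$ annihilates $\widehat\Theta$ and $U=\varphi\,\Theta M^{-1}$,
$$\mathcal D[\widehat Q,Q^*]^2\le(1+o(1))\,\varphi^2\sum_j\|\widehat\Theta_j-\Theta_j\|^2.\tag{B.1}$$
Finally, $\Delta_i/\epsilon_i'\le d^{-\eta/2+o(1)}$. So w.o.p. every added noise vector has norm at most $d^{-\eta/3}$, and every selected score is within $d^{-\eta/3}$ of the best remaining one.

### B.2 Null rows

Let $D$ be the union of the row supports of $U,Q_1,\dots,Q_N$, so that $|D|\le(N+1)s$. Put $\widehat G_i=W_i^\top\widehat\Sigma_iW_i$. W.o.p. it equals $(1+\lambda)I+o(1)$ in operator norm.

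Given the coordinates in $D$ of all records, the rows $Y^\circ_{i,j}$ with $j\notin D$ are independent centered Gaussians. Their covariance is
$$\frac{\widehat G_i}{m_i\lambda^2\varphi^2}=\frac{I+o(1)}{w_iL}.$$
By (2.1), each pooled norm of such a row satisfies $\Pr(\rho(A)^2\ge\kappa+x)\le d^{-\psi(x)+o(1)}$. This has two consequences.

First, the expected number of kept rows outside $D$ is at most $d^{\alpha-\eta+o(1)}$. W.o.p. each costs $O(L)$. Their total expected contribution to the sum in (B.1) is $o(s)$.

Second, let $x_i=\psi^{-1}(1-b_i+\eta)$. The number of rows outside $D$ with $\max_A\rho(A)^2\ge\kappa+x_i$ has mean at most $d^{b_i-\eta+o(1)}$. By Chernoff's bound it is below $K_i/2$ w.o.p. Also $|D|<K_i/2$. We obtain:

**(S)** In each round, provider $i$ publishes every row whose score exceeds $\sqrt{\kappa+x_i}$ by a fixed positive margin.

Indeed, if such a row were never selected, all $K_i$ selected rows would have nearly as large a score. Fewer than $K_i$ rows do.

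### B.3 Noise in the remaining rows

Let $\xi_{i,j}=Y^\circ_{i,j}-\Theta_j^{(i)}$. Fix $i$, and put $y=W_i^\top x$ and $G_i=\mathrm{Cov}(y)=I+\lambda M_i^\top M_i$. Gaussian regression writes the $j$th coordinate of $x$ as $p_j^\top y+v_jg_j$, where $v_j\ge0$ and $g_j$ is standard normal and independent of $y$. Here
$$\sum_jp_j^\top G_ip_j=\mathrm{tr}(\Sigma W_iG_i^{-1}W_i^\top\Sigma)=O(k),\qquad\sum_j|v_j^2-1|=O(k).$$
For a standard normal $z_{i,j}\in\mathbb R^k$ independent of $\widehat G_i$,
$$\lambda\varphi\,\xi_{i,j}=(\widehat G_i-G_i)p_j+v_j\widehat G_i^{1/2}z_{i,j}/\sqrt{m_i}.$$
We have $\mathbb E\|(\widehat G_i-G_i)p\|^2=O(k\|p\|^2/n)$ and $k=O(L)$. It follows that
$$\sum_{j\in D}\mathbb E\big\|\xi_{i,j}-z_{i,j}/\sqrt{w_iL}\big\|^2=O(k)+o(s)=o(s).$$
The $z_{i,j}$ are independent across $i$. Define
$$\gamma_j=\sum_{i,l}\Big|\langle\xi_{i,j},\xi_{l,j}\rangle-\frac{\kappa}{w_i}\mathbf 1\{i=l\}\Big|+\sum_i\frac{|\langle\xi_{i,j},\Theta_j\rangle|}{\|\Theta_j\|},$$
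omitting the last sum if $\Theta_j=0$. Gaussian second moments and Cauchy–Schwarz give
$$\sum_{j\in D}\mathbb E\gamma_j=o(s).\tag{B.2}$$

### B.4 Loss of one row

Define $\zeta$ by $\psi(\zeta\min_iw_i)=3\eta$, and put $\ell_j=\|\widehat\Theta_j-\Theta_j\|^2$.

**Lemma B.1.** On the events above, $\ell_j\le C(1+\gamma_j)$ for all $j\in D$. Along any sequence of rows and realizations with $d\to\infty$ and $\gamma_j\to0$, we have $\limsup\ell_j\le c_T+\zeta$. If in addition $\Theta_j=0$, then $\ell_j\to0$.

*Proof.* Suppose $\|\Theta_j\|^2\ge C'(1+\gamma_j)$ for a large constant $C'$. By (S), every provider publishes row $j$ in round one, and the row is kept. Then
$$\widehat\Theta_j-\Theta_j=\sum_iw_i\xi_{i,j}+O(1/\|\Theta_j\|)+o(1).\tag{B.3}$$
In the opposite case, $\|\Theta_j\|^2$ and $\|\widehat\Theta_j\|^2$ are both $O(1+\gamma_j)$. This proves the first claim.

For the other claims, pass to a subsequence on which $\|\Theta_j\|^2\to\tau\in[0,\infty]$, the set $B_j=B$ is constant, and the row is always kept or always dropped. If $\tau=\infty$, then (B.3) gives $\ell_j\to\kappa=\lim_{\tau\to\infty}c_T(\tau)\le c_T$.

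If $\tau<\infty$, every pooled norm satisfies $\rho(A)^2\to\kappa+\tau w(A)$. A dropped row has $\ell_j\to\tau$. A kept row has limiting shrinkage factor $a=\tau w(B)/(\kappa+\tau w(B))$, so
$$\ell_j\to(1-a)^2\tau+\frac{a^2\kappa}{w(B)}=\frac{\kappa\tau}{\kappa+\tau w(B)}\le\tau.$$
This settles the case $\tau\le\zeta$, including $\Theta_j=0$.

Now let $\tau'=\tau-\zeta>0$. Since $\psi$ is convex and vanishes at zero,
$$\psi(\tau w(A))\ge\psi(\tau'w(A))+3\eta\qquad\text{for all }A\neq\emptyset.\tag{B.4}$$
We show by induction that every $i\in A_t(\tau')$ publishes row $j$ by round $t$. Its score in round $t$ is at least $\rho(A)$ for $A=A_{t-1}(\tau')\cup\{i\}$. By (B.4),
$$\psi(\tau w(A))\ge\max(1-\beta_i,0)+3\eta>\psi(x_i),$$
so (S) applies. Hence $B\supseteq A_T(\tau')$.

If $\tau'$ is in the first case of Definition 4.2, then $\lim\ell_j\le\tau=c_T(\tau')+\zeta$. In the second case, (B.4) shows that the row is kept. The function $\kappa\tau/(\kappa+\tau w)$ is nonincreasing in $w$ and 1-Lipschitz in $\tau$. So again $\lim\ell_j\le c_T(\tau')+\zeta$. □

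By the lemma, for each $\iota>0$ there is a constant $C_\iota$ such that, for large $d$ and all $j\in D$,
$$\ell_j\le(c_T+\zeta)\mathbf 1\{\Theta_j\ne0\}+\iota+C_\iota\gamma_j.$$
Sum over $D$ and use (B.1), (B.2) and §B.2. This gives $\limsup R_T/(s\varphi^2)\le c_T+\zeta+(N+1)\iota$. Now let $\iota\to0$ and $\eta\to0$, so that $\zeta\to0$.

The pooled upper bound is the case $N=1$, where Definition 4.2 gives $c_{\mathrm{pool}}$. □

## Appendix C Lower Bound in Theorem 4.3

### C.1 The information budget of one provider

**Lemma C.1.** Let $X$ have $m$ rows (the records), at most $d$ columns, and independent entries. Let $Z$ be an $(\epsilon,\delta)$-private function of $X$, with $\epsilon\le1$ and $\delta\le\epsilon^2/(m+d)$. Let $G_j(X_{\cdot j},z)\in[0,1]$, and put $\bar G_j(z)=\mathbb E\,G_j(X_{\cdot j},z)$ for fixed $z$. Then
$$\mathbb E\sum_j\big[(\log2)\,G_j(X_{\cdot j},Z)-\bar G_j(Z)\big]\le1+6m\epsilon^2.$$

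*Proof.* Call the sum $f(X,Z)$. Then $f\le d$. Since $2^x\le1+x$ on $[0,1]$ and the columns are independent, $e^f$ has mean at most 1 under the product of the laws of $X$ and $Z$.

Let $x_l'$ be an independent copy of record $x_l$. Let $p_l$ and $q_l$ be the densities of $(x_{\le l},Z)$ and $(x_{<l},x_l',Z)$ with respect to a common measure. Put $r_l=p_l/q_l\in[0,\infty]$, and let $\tilde r_l$ be $r_l$ clipped to $[e^{-\epsilon},e^\epsilon]$. Privacy in both directions gives $\int|p_l-\tilde r_lq_l|\le2\delta$. Therefore
$$\mathbb E\log\tilde r_l\le\int q_l\tilde r_l(\tilde r_l-1)+2\delta\le\int q_l(\tilde r_l-1)^2+4\delta\le3\epsilon^2+4\delta.$$

Put $I=\sum_l\log\tilde r_l$ and $\omega=\prod_l\min(1,\tilde r_l/r_l)$. Then $|I|\le m$ and
$$\mathbb E(1-\omega)\le\sum_l\int(p_l-e^\epsilon q_l)_+\le m\delta.$$
Where $\omega>0$, all $r_l$ are finite, and the joint law has density $\prod_lr_l$ with respect to the product law. Since $\omega e^{-I}\prod_lr_l\le1$, we get $\mathbb E[\omega(f-I)]\le\mathbb E[\omega e^{f-I}]\le1$. Consequently
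$$\mathbb Ef\le1+m\delta(d+m)+m(3\epsilon^2+4\delta)\le1+6m\epsilon^2.\qquad\square$$

### C.2 One hidden row

Fix $\tau>0$ and write $A_t=A_t(\tau)$. Put $\mu^2=\tau\varphi^2$ and $\nu^2=s\mu^2$. Then $\nu$ is polynomially small in $d$, because $\beta_i>\alpha$. By Appendix B, it suffices to consider protocols with maximum risk at most $Cs\mu^2$.

For a matrix $\Gamma$ with $k$ columns and rows indexed by $k+1,\dots,d$, define the projection
$$\Pi(\Gamma)=\begin{pmatrix}I\\ \Gamma\end{pmatrix}(I+\Gamma^\top\Gamma)^{-1}\begin{pmatrix}I\\ \Gamma\end{pmatrix}^{\!\top}.$$
Let $\Gamma$ have $s-k-1$ uniformly placed nonzero rows, each equal to $\mu$ times an independent uniform unit vector. Let $D$ consist of $[k]$ and the indices of these rows, and let $J=[d]\setminus D$. Draw $j$ uniformly from $J$ and $u$ uniformly from the unit sphere of $\mathbb R^k$. The true subspace has projection $\Pi(\Gamma')$, where $\Gamma'=\Gamma+\mu e_ju^\top$.

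Let $\widehat\Pi=\widehat Q\widehat Q^\top$, and let $\hat u_l=\widehat\Pi_{l,[k]}/\mu$. For any true projection $\Pi$,
$$\mathcal D^2=\tfrac12\|\widehat\Pi-\Pi\|_{\mathrm F}^2\ge\sum_{l>k}\|\widehat\Pi_{l,[k]}-\Pi_{l,[k]}\|^2.\tag{C.1}$$
We have $\Pi(\Gamma')_{j,[k]}=\mu(u+O(\nu^2))$. Given $\Gamma'$, the index $j$ is uniform among its $s-k$ nonzero rows. It therefore suffices to prove, for each $\iota\in(0,1)$ and uniformly in $\Gamma$, that
$$F=\{\|\hat u_j-u\|^2\le c_T(\tau)/\tau-\iota\}\quad\text{has probability }o(1).\tag{C.2}$$
Indeed, the Bayes risk is then at least $(s-k)\mu^2(c_T(\tau)/\tau-\iota-o(1))$. Letting $\iota\to0$ and taking the supremum over $\tau$ gives the theorem.

Fix $\Gamma$. Let $X_{i,[k]}=V_i(X_{i,[k]}^\top X_{i,[k]})^{1/2}$ be the polar decomposition of the first $k$ data columns of provider $i$. Put $a_i^2=\tau Ln_i/n$. For $B\subseteq[N]$, define a law $P^B$ as follows:

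- Draw $(j,u)$ as above and, independently, draw data with covariance $I+\lambda\Pi(\Gamma)$.
- For each $i\in B$, add $a_iV_iu$ to column $j$ of provider $i$.
- Run the protocol.

**Lemma C.2.** The true law is within total variation distance $o(1)$ of $P^{[N]}$.

*Proof.* We bound the Kullback–Leibler divergence given $(j,u)$. Under both laws, the columns outside $D\cup\{j\}$ are independent standard normal noise. The two covariances on $D$ are at least $I$ and differ by $O(\mu^2)$ in Frobenius norm. This contributes $O(n\mu^4)$.

Let $\Sigma'=I+\lambda\Pi(\Gamma')$. In operator norm,
$$\Sigma'_{jD}=\lambda\mu(u^\top,0)+O(\mu\nu),\qquad\Sigma'_{DD}=\mathrm{diag}((1+\lambda)I_k,I)+O(\nu).$$
So, given $x_D$, the true coordinate $x_j$ has variance $1+O(\mu^2)$ and mean $\frac{\lambda\mu}{1+\lambda}u^\top x_{[k]}+p^\top x_D$, where $\|p\|=O(\mu\nu)$. The variance and the term in $p$ contribute $O(n\mu^4+n\mu^2\nu^2)$.

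Finally, put $H_i=X_{i,[k]}^\top X_{i,[k]}/(n_i(1+\lambda))$. Then $\frac{\lambda\mu}{1+\lambda}X_{i,[k]}u=a_iV_iH_i^{1/2}u$, and
$$\mathbb E\|(H_i^{1/2}-I)u\|^2\le\mathbb E\|(H_i-I)u\|^2=O(k/n+\nu^4).$$
Since $n\mu^2=O(L)$, the total divergence is $O(L(\nu^2+k/n))=o(1)$. □

From now on, condition on the data columns in $D$. Under $P^\emptyset$, the remaining entries are independent standard normals. Let $z_{i,j}$ be $V_i^\top$ times column $j$ of provider $i$. The density of $P^B$ with respect to $P^\emptyset$ is
$$\Lambda_B=\prod_{i\in B}\Lambda_i,\qquad\Lambda_i=\exp(a_iu^\top z_{i,j}-a_i^2/2).$$
For nonempty $B$, put $a_B^2=\sum_{i\in B}a_i^2$ and $z_B=\sum_{i\in B}a_iz_{i,j}/a_B$. Then $\Lambda_B=\exp(a_Bu^\top z_B-a_B^2/2)$, and $z_B\sim N(a_Bu,I_k)$ under $P^B$ given $u$.

Let $\bar\Lambda_B=\mathbb E_u\Lambda_B$, where $\mathbb E_u$ averages over the sphere. For each fixed $\eta>0$,
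$$P^B\big(\bar\Lambda_B>d^{\psi(\tau w(B))+\eta}\big)\to0.\tag{C.3}$$
This is trivial for $B=\emptyset$. Otherwise $\bar\Lambda_B$ is an increasing function of $\|z_B\|$ with mean 1 under $P^\emptyset$. Its value at $\|z_B\|^2=y$ is thus at most $1/\Pr(\chi_k^2\ge y)$. Under $P^B$, we have $\|z_B\|^2/L\to\kappa+\tau w(B)$ in probability. So (2.1) gives (C.3).

### C.3 Removing the providers outside $A_T$

**Lemma C.3.** Uniformly over private $T$-round protocols and events $F$ determined by $(j,u,Z)$,
$$P^{[N]}(F)\le2^NP^{A_T}(F)+o(1).$$
The $o(1)$ term does not depend on $T$.

*Proof.* Under $P^\emptyset$, the pair $(j,u)$ is independent of the data and the transcript. The providers' data and coins are independent, and each reply uses only one provider's data and coins. They therefore remain independent given any initial part of the transcript. A provider's conditional law changes only with its own replies.

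Let $Z_{\le t}$ be the transcript through round $t$, and put
$$h_i^t=\mathbb E^\emptyset[\Lambda_i\mid j,u,Z_{\le t}],\qquad h_i^0=1.$$
On $(j,u,Z_{\le t})$, the density of $P^B$ with respect to $P^\emptyset$ is $\prod_{i\in B}h_i^t$.

Say that provider $i$ *leaks* at round $t$ if $i\notin A_t$ and $h_i^t>2$. Where no leak occurs, the density of $P^{[N]}$ is at most $2^N$ times that of $P^{A_T}$. It remains to show that a leak has $P^{[N]}$-probability $o(1)$.

Fix a set $A$ and a provider $i$. For each round $t$ with $A_{t-1}=A$ and $i\notin A_t$, let $E_t$ be the event that nobody leaks before round $t$ and $i$ leaks at round $t$. These events are disjoint. Let $E$ be their union. The at most $N2^N$ events $E$ obtained in this way cover all leaks. We may assume that such a round $t$ exists. Then $i\notin A$, and $B=A\cup\{i\}$ satisfies $\psi(\tau w(B))<1-\beta_i$.

The event $E_t$ is determined by $(j,u,Z_{\le t-1})$, the broadcast of round $t$ and the reply of provider $i$. On these variables, the density factor of provider $i$ is $h_i^t$, and that of each other provider $l$ is $h_l^{t-1}$. On $E_t$ we have $h_i^t>2$, and $h_l^{t-1}\le2$ for $l\notin A$. Summing over $t$ gives
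$$P^{[N]}(E)\le2^NP^B(E),\qquad P^A(E)\le\tfrac12P^B(E).\tag{C.4}$$

Choose $\eta>0$ with $\psi(\tau w(B))+2\eta\le1-\beta_i$, and let $K=d^{\psi(\tau w(B))+\eta}$. For each $j\in J$, define
$$G_j=K^{-1}\,\mathbf 1\{\bar\Lambda_B\le K\}\;\mathbb E_u\big[\mathbf 1_E(j,u,Z)\,\Lambda_A\Lambda_i\big]\in[0,1].$$
Given the other providers' data, $G_j$ depends only on $Z$ and on column $j$ of provider $i$. Since $\Lambda_i$ has mean 1, averaging over that column with $Z$ fixed gives $\bar G_j\le K^{-1}\mathbb E_u[\mathbf 1_E\Lambda_A]$.

Apply Lemma C.1 to provider $i$ under $P^\emptyset$. Average over the other providers' data and multiply by $K/|J|$. This yields
$$(\log2)\,P^B(E,\ \bar\Lambda_B\le K)\le P^A(E)+\frac{K(1+6n_i\epsilon_i^2)}{|J|}.$$
The last term is at most $d^{-\eta+o(1)}$. By (C.3) and (C.4), we get $(\log2-\frac12)P^B(E)\le o(1)$. Since $\log 2>\frac12$, it follows that $P^B(E)=o(1)$, and then $P^{[N]}(E)=o(1)$. □

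### C.4 Completion of the proof

Let $A=A_T$. By Lemmas C.2 and C.3, (C.2) follows once we show $P^A(F)\to0$.

*Case 1: $\psi(\tau w(A))<1-\alpha$.* Here $c_T(\tau)/\tau=1$, so $F$ implies $\|\hat u_j\|\ge\iota/2$. The latter event does not involve $u$. We now also average over the columns in $D$. Under $P^\emptyset$, the data come from $\Pi(\Gamma)$, which belongs to the model and has zero rows on $J$. By (C.1) and the risk bound, $\sum_{l\in J}\mathbb E^\emptyset\|\hat u_l\|^2\le Cs$. Hence (C.3) and Markov's inequality give
$$P^A(F)\le o(1)+d^{\psi(\tau w(A))+\eta}\,\frac{4Cs}{\iota^2|J|}.$$
This tends to zero for small $\eta$.

*Case 2: $\psi(\tau w(A))\ge1-\alpha$.* If $\kappa=0$, then $F$ is empty. Otherwise $k\to\infty$. Under $P^A$, given $j$, the data and $Z$, the vector $u$ has density proportional to $\exp(a_Au^\top z_A)$ on the sphere. Let $u_\perp$ be its component orthogonal to $z_A$. Since $z_A\sim N(a_Au,I_k)$ given $u$, we have, in probability,
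$$\|u_\perp\|^2=1-\frac{(u^\top z_A)^2}{\|z_A\|^2}\to\frac{\kappa}{\kappa+\tau w(A)}=\frac{c_T(\tau)}\tau .$$
The direction of $u_\perp$ is conditionally uniform in $z_A^\perp$. Its cosine with the projection of $\hat u_j$ onto $z_A^\perp$, taken as zero if that projection vanishes, therefore tends to zero in probability. Thus $\|\hat u_j-u\|^2\ge(1-o_P(1))\|u_\perp\|^2$, and $P^A(F)\to0$.

This proves the private lower bound. Neither Lemma C.2 nor the two cases use privacy. Taking $A=[N]$ and letting $Z$ contain all the data gives the pooled lower bound $c_{\mathrm{pool}}$. □

## Appendix D Proofs of the Corollaries

*Proof of Corollary 4.4.* For every $T\ge1$, the set $A_T(\tau)$ is empty if $\tau<N\psi^{-1}(1-\beta)$, and equals $[N]$ otherwise. Taking the supremum in Definition 4.2 gives the formula.

For the last claim, the inequality $x-\log(1+x)\ge x^2/(2+2x)$ gives
$$\psi(\kappa/N)\ge\frac{\kappa}{4N(N+1)}\ge1-\alpha>1-\beta.$$
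Hence $N\psi^{-1}(1-\beta)\le\kappa\le c_{\mathrm{pool}}$. □

*Proof of Corollary 4.5.* Write $\tau=2(1-\alpha)y$ and $g_i=N(1-\beta_i)/(1-\alpha)$. A provider $i\notin A_{t-1}$ joins at round $t$ exactly when $y(|A_{t-1}|+1)\ge g_i$. Moreover
$$c_T/c_{\mathrm{pool}}=\inf\{y:\ y\,|A_T|\ge N\}.$$
The sets $A_t$ do not change when $y$ increases slightly from 1. So privacy is free exactly when $A_T=[N]$ at $y=1$. For $T=1$ this says that $g_i\le1$ for all $i$, which is (a).

If $g_i\le i$ for all $i$, then at $y=1$ induction gives $A_t\supseteq[t]$ for $t\le N$. If $g_i>i$ for some $i$, induction gives $A_t\subseteq[i-1]$ for all $t$. This proves (b).

In (c) we have $g_i=i-\frac12$. For $y\ge1$,
$$|A_t|=\min\big\{N,\ \lfloor y(|A_{t-1}|+1)+\tfrac12\rfloor\big\}.$$
Induction gives $\min\{N,(y-\frac12)^t\}\le|A_t|\le(y+\frac32)^t$ for $t\ge1$. The infimum therefore lies between $N^{1/(T+1)}-\frac32$ and $N^{1/(T+1)}+\frac12$. □
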